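# Exponentially Long Memory of a Single Record in Differentially Private Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a record keeps leaking after it has been used in DP-RSA, the private and Byzantine-robust federated learning algorithm of Zhu and Ling. A DP-RSA worker keeps a hidden local model and uploads noisy signs of its difference from the global model. Gradient steps on a smooth convex cost contract, so one expects the influence of a record to fade. We prove that it persists. For logistic regression in $d$ dimensions with fresh Gaussian features, replacing one record, used once, changes a constant fraction of all signs until round $e^{d/8}$. Up to a constant factor, this record leaks through the flipped signs as much as the entire dataset can, and a late window of uploads recovers it exactly. In fixed dimension, for general smooth costs and step size $\alpha$, the memory lasts $\Omega(\alpha^{-2})$ rounds, the square of the contraction time. We then show that a worker can forget by updating with the noisy sign that it transmitted. For strongly convex costs, this gives a privacy budget independent of the number of rounds and a limiting error independent of that budget.

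## 1 Introduction

A federated learning system must hide its workers' records from a curious master node, and must also tolerate Byzantine workers. Robust stochastic model aggregation (RSA) [1] meets the second requirement by letting each worker train a local model and report only on which side of the global model each coordinate lies. Zhu and Ling [2] add differential privacy (DP) by randomizing these signs, and call the result DP-RSA.

The analysis in [2] concerns one round. For a whole run, that paper points to composition theorems, and its experimental discussion also estimates the loss from the number of times a sample is used. These two counts can be far apart, because a record used once stays in the local model, from which every later upload is computed. *When does the worker stop leaking it?*

Known results suggest a short memory. Smooth convex gradient steps are nonexpansive, and $\mu$-strongly convex ones erase a perturbation on the time scale $1/(\alpha\mu)$ [3]. This underlies privacy amplification by iteration [4]. The closest negative results use costs built for the purpose: a nonsmooth cost in a dimension that grows with the horizon [5], or a nonconvex cost that stores a likelihood ratio in the iterate [6]. Privacy accounting with hidden error-feedback or rounding states is studied in [7, 8], and leakage through numerical state in [9]. Physicists have observed that discontinuous, locally contracting systems can have transients exponentially long in their size. This *stable chaos* has been studied mainly by simulation [10], and we know of no earlier proof of it for a learning algorithm.

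In this paper, we prove exponentially long memory for DP-RSA on ordinary logistic regression with random data. We also locate its cause. The local update displayed in [2] uses the exact sign, whereas the convergence proof in its appendix is written with the perturbed sign. For privacy, the two readings behave in opposite ways.

The difficulty is that two runs contract whenever their signs agree. We therefore study their difference modulo the lattice $2\alpha\lambda\mathbb Z^d$, as in the analysis of sigma-delta modulators [11]. An offset of $\eta$ lattice units in most coordinates causes about $\eta d$ sign disagreements per round. The gradients spread these disagreements into a new offset of order $\sqrt\eta$, so small offsets grow. A square-root law of this kind is familiar from the mean-field theory of binary neural networks [12]. We establish it with a net argument that is uniform over all responses of the algorithm to the data.

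The paper makes three contributions.

- We prove that a record used once leaks at a constant rate for exponentially many rounds. For the Sign-Flipping mechanism, this matches composition over all rounds and coordinates.
- We prove a memory of $\Omega(\alpha^{-2})$ rounds for general smooth costs. With the step size $1/\sqrt T$ of [2], this is a constant fraction of the run.
- We show that feeding back the transmitted Sign-Gaussian output restores forgetting. This part adapts a known argument from private distributed optimization [13].

## 2 Problem Formulation

There are $K=r+b$ workers, of which $r$ form the regular set $\mathcal R$ and $b$ are Byzantine. Regular worker $k$ has cost $f_k(x)=\mathbb E_{\zeta\sim\mathcal D_k}f(x,\zeta)$. RSA minimizes

$$\sum_{k\in\mathcal R}\big(f_k(x_k)+\lambda\|x_k-x_0\|_1\big)+f_0(x_0)\tag{1}$$

over the local models $x_k\in\mathbb R^d$ and the global model $x_0\in\mathbb R^d$.

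We follow one regular worker and usually omit its index. All models start at zero. In round $t\ge0$, the master node broadcasts $x_0^t$, the worker uploads $y^t\in\{\pm1\}^d$, and the master node forms $x_0^{t+1}$. The record $\zeta^t$ then arrives, is used in one local update, and is discarded.

### 2.1 Differential Privacy and Leakage

Two streams are adjacent if they differ in one record. A worker is $\rho$-zCDP [14] if, for adjacent streams and every strategy of the other parties, the two transcripts have Rényi divergence at most $q\rho$ at every order $q>1$. Their KL divergence is then at most $\rho$.

**Definition 1.** Let $\hat\zeta$ be an alternative to the first record $\zeta^0$. The *leakage* $\mathcal L_t$ is the KL divergence between the laws from which the worker draws $y^t$ under $\zeta^0$ and under $\hat\zeta$, given the same later records and the same messages so far.

When the later records are fixed and the other parties see only messages, the chain rule makes $\mathbb E\sum_t\mathcal L_t$ the KL divergence between the transcripts.

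## 3 Algorithm Development

### 3.1 DP-RSA with Exact Feedback

Let $s^t=\operatorname{sign}(x^t-x_0^t)$, with $\operatorname{sign}(0)=1$. We orient uploads as noisy copies of $s^t$, which reverses the convention of [2]. The updates are

$$x^{t+1}=x^t-\alpha\big(\nabla f(x^t,\zeta^t)+\lambda s^t\big),\tag{2}$$

$$x_0^{t+1}=x_0^t-\alpha\Big(\nabla f_0(x_0^t)-\lambda\sum_{k=1}^K y_k^t\Big).\tag{3}$$

Byzantine uploads are arbitrary sign vectors. A regular upload has conditionally independent entries with mean $\psi^t=\psi(x^t-x_0^t)$, where $\psi$ acts entrywise. There are two mechanisms.

- **Sign-Flipping** keeps each sign with probability $\gamma\in(1/2,1)$. Then $\psi(v)=\kappa\operatorname{sign}(v)$ with $\kappa:=2\gamma-1$.
- **Sign-Gaussian** uploads $\operatorname{sign}(x^t-x_0^t+e^t)$ with $e^t\sim\mathcal N(0,\sigma^2I_d)$. Then $\psi(v)=2\Phi(v/\sigma)-1$. We set $\kappa:=\alpha\lambda/\sigma$, and assume $\kappa\le1$ in the lower bounds.

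### 3.2 DP-RSA with Noisy Feedback

The alternative uses the Sign-Gaussian mechanism and replaces (2) by

$$x^{t+1}=x^t-\alpha\big(\nabla f(x^t,\zeta^t)+\lambda y^t\big).\tag{4}$$

Here $y^t$ is the very vector that was uploaded.

### 3.3 Replay Attack

The *replay* of a candidate $\hat\zeta$ is the sequence $\hat x^t$ obtained by repeating the local updates with $\hat\zeta$ in place of $\zeta^0$. The later records and the observed messages are kept. Hats denote quantities in the replay, and $N_t$ counts the coordinates in which $s^t\ne\hat s^t$. Pinsker's inequality, applied to each coordinate, gives

$$\mathcal L_t\ge\tfrac12\|\psi^t-\hat\psi^t\|^2.\tag{5}$$

**Algorithm 1** (Replay attack)

**Input:** Candidate set $\mathcal C$, later records, broadcasts, uploads in a window $I$

1. For each $\hat\zeta\in\mathcal C$, compute its replay under (2).
2. Output a candidate minimizing $\sum_{t\in I}\|y^t-\hat\psi^t\|^2$.

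**Remark 1.** Long memory is easy to arrange on a degenerate stream. If $d=1$, $x_0^t\equiv0$ and every later cost is $\mu x^2/2$ with $0<\alpha\mu<1$, the runs from $x^1=\pm\alpha\lambda/2$ alternate in opposite phases forever. Our question is whether fresh random gradients, shared by both runs, bring them together.

## 4 Theoretical Analysis

We work in three settings. All proofs are in the appendices.

**Assumption 1 (Logistic Stream).** A record is a pair $(a,l)\in\mathbb R^d\times\{\pm1\}$, and $f(x,(a,l))=\ln(1+e^{-l\langle a,x\rangle})$. The first record lies in $\mathcal C=\{\pm1\}^d\times\{1\}$. For $t\ge1$, the features $a^t\sim\mathcal N(0,I_d)$ are independent of the past and across workers, and the labels are arbitrary. The step size is $\alpha=\alpha_0/d$. Both $\alpha_0\in(0,1]$ and $\lambda\ge1$ are constants.

**Assumption 2 (Smooth Stream).** The dimension is fixed, $x_0^t\equiv0$, and $\zeta^1,\zeta^2,\dots$ are i.i.d. On a fixed neighborhood of zero, $\|\nabla f\|_\infty<\lambda$, and $\nabla f$ and $\nabla^2f$ are Lipschitz in $x$, uniformly in the record. Each coordinate of $\nabla f(0,\zeta^1)$ has a bounded density.

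**Assumption 3 (Strong Convexity).** Each $f(\cdot,\zeta)$, as well as $f_0$, is $L$-smooth and is the sum of $\frac\mu2\|\cdot\|^2$ and a convex $M$-Lipschitz function. The step size satisfies $\alpha\le1/L$.

The step size in Assumption 1 is the usual one, since a single cost has smoothness of order $d$. The constant broadcast in Assumption 2 is one of the behaviors that a worker's privacy guarantee must cover.

### 4.1 Memory in High Dimension

Our main theorem allows any broadcasts that depend only on the past, including those influenced by Byzantine workers. It needs only that the actual run stays bounded and near consensus.

**Definition 2.** A run is *$R$-stable up to $T$* if, for all $t\le T$,

$$\|x^t\|\le R,\qquad\|x^t-x_0^t\|_1\le R\alpha\lambda d,\qquad\|x_0^{t+1}-x_0^t\|_\infty\le R\alpha\lambda.$$

**Theorem 1 (Exponential Memory).** Suppose Assumption 1 holds and the worker uses (2). For every $R\ge1$ there are $c,C>0$, depending only on $R,\alpha_0,\lambda$, with the following property. Let $d\ge C$ and $T\le e^{d/8}$. Outside an event of probability at most $e^{-d/40}$, if the run is $R$-stable up to $T$, then

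$$\sum_{t\in I}N_t\ge c\,d|I|\qquad\text{and}\qquad\sum_{t\in I}\mathcal L_t\ge\frac12\sum_{t\in I}\|\psi^t-\hat\psi^t\|^2\ge c\,\kappa^2d|I|.$$

This holds for either mechanism, simultaneously for all $\hat\zeta\in\mathcal C\setminus\{\zeta^0\}$ and all intervals $I\subseteq[Cd\ln\ln d,\,T]$ with $|I|\ge Cd$.

The next result shows that stability does occur, in particular with an honest master node.

**Proposition 1.** Suppose the regular workers satisfy Assumption 1 with $\lambda\ge4$ and use (2). There are $R,c>0$, depending only on $r,\alpha_0,\lambda$, such that for large $d$ the run is $R$-stable up to $e^{d/8}$ with probability at least $1-e^{-d/2}$ in both of the following cases.

- (a) The broadcasts satisfy $\|x_0^t\|\le1$ and $\|x_0^{t+1}-x_0^t\|_\infty\le\alpha\lambda/2$.
- (b) The master node runs (3) with $b=0$ and $f_0(x)=\sqrt{1+\|x\|^2}$. The mechanism is Sign-Flipping with any $\gamma$, or Sign-Gaussian with $\kappa\le c/d$.

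The rate in Theorem 1 cannot be improved. With Sign-Flipping and $\kappa\le1/2$, any two streams leak at most $d\kappa\ln\frac{1+\kappa}{1-\kappa}\le3\kappa^2d$ per round. Thus changing one bit of one record costs a constant fraction of what changing every record can cost.

**Corollary 1 (Reconstruction).** In the setting of Theorem 1, fix an interval $I\subseteq[Cd\ln\ln d,\,T]$ with $|I|\ge C\max\{d,\kappa^{-2}\}$, enlarging $C$ if necessary. The probability that the run is $R$-stable up to $T$ and Algorithm 1 fails to output $\zeta^0$ is at most $2e^{-d/40}$.

For example, fix $\epsilon\le1$ and use Sign-Flipping with $\kappa=\epsilon/(3d)$. Each whole upload is then $(\epsilon,0)$-DP, yet $O(d^2/\epsilon^2)$ consecutive uploads reveal all $d$ bits of a record discarded exponentially many rounds earlier. For constant broadcasts this window length is optimal up to a constant, by Fano's inequality, because each flipped sign carries at most $\kappa^2$ nats.

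### 4.2 Memory with Small Step Sizes

A weaker form of the phenomenon needs neither high dimension nor a particular cost.

**Theorem 2 (Quadratic Memory).** Suppose Assumption 2 holds, the worker uses (2), and $\nabla f(0,\zeta^0)\ne\nabla f(0,\hat\zeta)$. For every $p>0$ there are $c,C>0$, independent of $\alpha$ and $\kappa$, with the following property. For $\alpha\le c$ and any interval $I\subseteq[1,c/\alpha^2]$ with $|I|\ge C$, with probability at least $1-p$,

$$\sum_{t\in I}N_t\ge c|I|\qquad\text{and}\qquad\sum_{t\in I}\mathcal L_t\ge c\,\kappa^2|I|.$$

With $\alpha=1/\sqrt T$, a record used once therefore leaks $\Omega(\kappa^2T)$, even when the costs are strongly convex. The difference between the two runs keeps changing sign, so the restoring force of the curvature averages out.

### 4.3 DP Guarantee and Convergence with Noisy Feedback

Under (4), the discontinuous term is part of the transcript and cancels between a run and its replay.

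**Theorem 3 (Forgetting).** Suppose the worker uses (4).

- (i) Under Assumption 3, it is $\frac{2\alpha M^2}{\mu\sigma^2}$-zCDP for any number of rounds.
- (ii) Under Assumption 1, let $d$ be large and $T\le e^{d/8}$. Outside an event of probability at most $e^{-d/40}$, if $\|x^t\|\le R$ for all $t\le T$, then $\mathcal L_t\le C\kappa^2d\,e^{-ct/d}$ for all $t\le T$ and $\hat\zeta\in\mathcal C$. The constants depend only on $R,\alpha_0,\lambda$.

To compare the two updates, take the logistic stream with $\lambda\ge4$, a constant broadcast, and Sign-Gaussian noise with $\kappa=1/d$. With high probability, exact feedback reveals the record, while noisy feedback has total leakage $O(1)$. Noisy feedback also retains robustness.

**Theorem 4 (Convergence).** Suppose Assumption 3 holds, the records are fresh samples from the $\mathcal D_k$, and the system runs (3) and (4). Let $X^t$ stack the regular and global models, and let $X^*$ minimize (1). With $G^2=2(r+1)M^2+2(r+K^2)\lambda^2d$,

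$$\mathbb E\|X^T-X^*\|^2\le e^{-\alpha\mu T}\|X^*\|^2+\frac{4\alpha G^2+2\lambda rd\sigma}{\mu}+\frac{\lambda^2b^2d}{\mu^2}.$$

Choose $\alpha=1/\sqrt T$ and $\sigma=M\sqrt{2\alpha/(\mu\rho)}$. The whole run is then $\rho$-zCDP, and only the Byzantine term survives as $T\to\infty$. For strongly convex costs, this gives the decoupling sought in [2] under a budget for the entire run. We do not claim that the vanishing terms are optimal.

## 5 Conclusions

With exact feedback, the privacy cost of a record in DP-RSA grows with the number of later rounds, even if the record is used once. With noisy feedback, contraction controls this cost. Our attacker knows the other records and their order, as the definition of DP permits, and searches exhaustively. Efficient reconstruction, secret sampling, non-Gaussian features and upper bounds on the duration of the memory remain open.

## A Proof of Theorem 1 and Corollary 1

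Unnumbered constants $c,C$ may change between occurrences. In this appendix and the next, $d$ is large.

Fix a candidate $\hat\zeta\ne\zeta^0$ and set

$$u^t=\frac{x^t-x_0^t}{2\alpha\lambda},\qquad z^t=u^t-\hat u^t,\qquad D^t=\frac{s^t-\hat s^t}{2}\in\{0,\pm1\}^d.$$

Then $N_t=\|D^t\|^2$ and $\langle D^t,z^t\rangle\ge0$. The vector $z^1$ is nonzero with entries in $\{0,\pm1/(2\lambda)\}$. Hence $\|z^1\|\le\sqrt d$ and $\operatorname{dist}(z^1,\mathbb Z^d)\ge1/(2\lambda)$.

For $t\ge1$, write $\nabla f(x^t,\zeta^t)=2\lambda q_ta^t$ and $h_t=q_t-\hat q_t$. Update (2) gives

$$z^{t+1}=z^t-h_ta^t-D^t.\tag{6}$$

Let $S(v)=1/(1+e^{-v})$, so that $2\lambda q_t=S(\langle a^t,x^t\rangle)-(1+l^t)/2$. Thus $|q_t|,|h_t|\le1/2$, and $h_t=\alpha S'(v)\langle a^t,z^t\rangle$ for some $v$. Since $0<S'\le1/4$ and $\alpha\le1/d$,

$$h_t\langle a^t,z^t\rangle\ge4d\,h_t^2.\tag{7}$$

If $\|a^t\|^2\le2d$, then $\|h_ta^t+D^t\|^2\le4dh_t^2+2N_t$. Squaring (6) and using (7) gives

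$$\|z^{t+1}\|^2\le\|z^t\|^2-h_t\langle a^t,z^t\rangle+2N_t.\tag{8}$$

Let $\eta(z)$ be the largest $\eta$ such that at least $3d/4$ coordinates of $z$ have distance at least $\eta$ from $\mathbb Z$. Put $\eta_t=\eta(z^t)$.

**Lemma 1.** There is an absolute constant $\delta\in(0,1)$ with the following property. Fix $z\in\mathbb R^d$, and let $A$ be a $d\times n$ standard Gaussian matrix with $n\le d/8$. With probability at least $1-e^{-2d}$, we have $\|A\|\le4\sqrt d$ and

$$\eta(z-Ah)\ge\delta\|h\|\qquad\text{for all }h\text{ with }1/d\le\|h\|\le1.$$

*Proof.* The standard bound $\Pr(\|A\|>\sqrt d+\sqrt n+v)\le e^{-v^2/2}$ shows that the norm bound fails with probability at most $e^{-3d}$. Cover the range of $h$ by at most $d$ dyadic shells $\varrho/2\le\|h\|\le\varrho$ with $\varrho\le1$. In each shell take a $(\delta\varrho/16)$-net with at most $(33/\delta)^{d/8}$ points.

Suppose $\|A\|\le4\sqrt d$ and $h$ violates the claim. More than $d/4$ coordinates of $z-Ah$ are then within $\delta\varrho$ of $\mathbb Z$. The nearest net point $h^\circ$ satisfies $\|A(h-h^\circ)\|\le\delta\varrho\sqrt d/4$, so at most $d/16$ coordinates of $A(h-h^\circ)$ exceed $\delta\varrho$ in magnitude. Hence at least $3d/16$ coordinates of $z-Ah^\circ$ are within $2\delta\varrho$ of $\mathbb Z$.

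For a fixed $h^\circ$, these coordinates are independent Gaussians with standard deviation at least $\varrho/2$. Modulo one, their densities are at most $1+1/\varrho\le2/\varrho$. Each is therefore that close to $\mathbb Z$ with probability at most $8\delta$. A union bound over shells, net points and sets of coordinates gives

$$d\,(33/\delta)^{d/8}\,2^d\,(8\delta)^{3d/16}\le(C\delta^{1/16})^d,$$

which is at most $e^{-3d}$ for small $\delta$. ∎

**Lemma 2.** For every $p>0$ there is $c_1>0$ with the following property. Condition on everything before $a^t$ arrives, and suppose the inequalities of Definition 2 hold at $t$. With probability at least $1-p$, both of the following hold.

- (G1) $|\langle a^t,z^t\rangle|\ge c_1\|z^t\|$ and $|h_t|\ge c_1\min\{1,\alpha\|z^t\|\}$.
- (G2) If $\eta_t\ge d^{-2/3}$, then $|h_t|\ge c_1\eta_t$ or $N_{t+1}\ge c_1\eta_td$.

*Proof.* Choose $\Lambda=\Lambda(p,R)$ so that, with probability at least $1-p/2$,

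$$|\langle a^t,x^t\rangle|\le\Lambda\qquad\text{and}\qquad|\langle a^t,z^t\rangle|\ge\|z^t\|/\Lambda.$$

The function $S$ is increasing and $S'$ is bounded below on $[-\Lambda-1,\Lambda+1]$, so (G1) follows. On the same event, $|q_t|\ge c_2:=S(-\Lambda)/(2\lambda)$ for either label.

For (G2), assume $\eta:=\eta_t\ge d^{-2/3}$. Write $u^{t+1}=w-q_ta^t$ and $\hat u^{t+1}=\hat w-\hat q_ta^t$, where

$$w=u^t-\frac{s^t}2-\frac{x_0^{t+1}-x_0^t}{2\alpha\lambda},\qquad w-\hat w=z^t-D^t.$$

Both $w$ and $\hat w$ are fixed by the conditioning. Stability gives at least $d/2$ coordinates with $|u_i^t|\le R$. Hence there is a set $J$ of at least $d/4$ coordinates with $|w_i|\le2R$ and $|w_i-\hat w_i|\ge\eta$. Put $\varsigma_i=\operatorname{sign}(w_i-\hat w_i)$ and $B=(2R+1)/c_2$.

For a fixed $q$ with $c_2\le|q|\le1/2$, consider the independent events

$$\varsigma_i(w_i-qa_i^t)\in(\eta/8,\,3\eta/8),\qquad i\in J.$$

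Each places $a_i^t$ in a subinterval of $[-B,B]$ of length at least $\eta/2$. By Chernoff's bound, at least $c\eta d$ of them occur, except with probability $e^{-c\eta d}$. Apply this to a grid of $O(1/\eta)$ values of $q$ with spacing at most $\eta/(8B)$. The total failure probability is $O(d^{2/3}e^{-cd^{1/3}})\le p/2$.

The grid point nearest to $q_t$ now gives at least $c\eta d$ coordinates with $\varsigma_iu_i^{t+1}\in(0,\eta/2)$ and $|a_i^t|\le B$. If $|h_t|\le\eta/(2B)$, each of them satisfies

$$\varsigma_i\hat u_i^{t+1}=\varsigma_iu_i^{t+1}-|w_i-\hat w_i|+\varsigma_ih_ta_i^t<0,$$

so the two signs disagree there. ∎

**Proof of Theorem 1.** Let $W=3\lfloor d/48\rfloor$. Call a round *bad* if the stability inequalities hold in it but (G1) or (G2) fails, and *good* otherwise. An interval of $m\ge W$ rounds contains at least $m/10$ bad rounds with probability at most $2^mp^{m/10}$. Fix $p$ so that this is at most $e^{-2d}$.

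We exclude three events:

- Some $t\le T$ has $\|a^t\|^2>2d$.
- For some candidate, some interval in $[1,T]$ of length at least $W$ is at least one tenth bad.
- For some candidate and some $1\le t_1\le T$, Lemma 1 fails for $z=z^{t_1}$ and $A=[a^{t_1},\dots,a^{t_1+2W-1}]$. This matrix is independent of $z^{t_1}$.

Their total probability is at most $T(2/e)^{d/2}+2^d(T^2+T)e^{-2d}\le e^{-d/40}$. From now on the run is stable and the argument is deterministic.

Let $H(t_1,t)=(\sum_{t_1\le j<t}h_j^2)^{1/2}$. By (6), $z^t\equiv z^{t_1}-\sum_{t_1\le j<t}h_ja^j$ modulo $\mathbb Z^d$. Lemma 1 therefore gives

$$\eta_t\ge\delta\min\{H(t_1,t),1/2\}\qquad\text{if }t-t_1\le2W\text{ and }H(t_1,t)\ge1/d.\tag{9}$$

When $H(t_1,t)>1$, we first advance $t_1$ until $H(t_1,t)\le1$. The value is then at least $1/2$, because $|h_j|\le1/2$.

Divide time into blocks $I_j=[1+jW,\,1+(j+1)W)$, and let $H_j=\min\{(\sum_{t\in I_j}h_t^2)^{1/2},1/2\}$.

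*Step 1: the first block.* We claim that $H_0\ge c/\sqrt d$. We may assume $H_0\le1/(16\lambda\sqrt d)$. The bound $\|A\|\le4\sqrt d$ then keeps $z^t$ within $1/(4\lambda)$ of $z^1$ modulo $\mathbb Z^d$ throughout $I_0$, so $\|z^t\|\ge1/(4\lambda)$ there. Applying (G1) to the good rounds gives $H_0\ge c\alpha\sqrt W\ge c/\sqrt d$.

*Step 2: growth.* Suppose $H_j\ge d^{-3/5}$ and $I_{j+1}\subseteq[1,T]$. By (9), $\eta_t\ge\delta H_j\ge d^{-2/3}$ on $I_{j+1}$. Split this block into consecutive triples. At least $W/5$ triples $(t,t+1,t+2)$ are entirely good. We claim that each of them satisfies

$$\max\{|h_t|,|h_{t+1}|,|h_{t+2}|\}\ge c\sqrt{H_j/d}.$$

In the first case of (G2), this follows from $H_j\ge\sqrt{H_j/d}$. In the second case, (6) gives

$$c\sqrt{H_jd}\le\|D^{t+1}\|\le\|z^{t+1}\|+\|z^{t+2}\|+\sqrt{2d}\,|h_{t+1}|,$$

and the claim follows from (G1) and $\alpha=\alpha_0/d$.

Summing squares over the good triples yields

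$$H_{j+1}\ge c_3\sqrt{H_j}$$

for a constant $c_3\le1/2$. This preserves the hypothesis $H_j\ge d^{-3/5}$, which holds at $j=0$ by Step 1. By induction, $H_j\ge c_3^2\,d^{-2^{-j}}$, which is at least $c_3^2/2$ once $2^j\ge\log_2d$. By (9),

$$\eta_t\ge\eta_*:=\delta c_3^2/2\qquad\text{for }Cd\ln\ln d\le t\le T.\tag{10}$$

*Step 3: counting disagreements.* We first show that $\|z^t\|\le Cd$. By (8), $\|z^t\|^2$ grows by at most $2d$ per round. Let $C_1=\max\{1/\alpha_0,4/c_1^2\}$. In a good round with $\|z^t\|\ge C_1d$, (G1) gives $h_t\langle a^t,z^t\rangle\ge4d$, so $\|z^t\|^2$ drops by at least $2d$. Thus, over any block, either the norm does not increase or it is below $C_1d$ at some time. Induction over blocks gives $\|z^t\|^2\le C_1^2d^2+4dW$ for $t\le T$.

Summing (8) over $I$ and using (7), we obtain

$$2\sum_{t\in I}N_t\ge4d\sum_{t\in I}h_t^2-Cd^2.$$

By (G2) and (10), every good $t\in I$ has $dh_t^2+N_{t+1}\ge cd$. Together these give $\sum_{t\in I}N_t\ge cd|I|-Cd^2$. This is the first claim when $|I|$ is a large enough multiple of $d$.

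*Step 4: leakage.* For Sign-Flipping, $\|\psi^t-\hat\psi^t\|^2=4\kappa^2N_t$. For Sign-Gaussian, $\psi_i^t=2\Phi(2\kappa u_i^t)-1$. By stability and (10), at least $d/4$ coordinates have $|u_i^t|\le R$ and $|u_i^t-\hat u_i^t|\ge\eta_*$. Since $\kappa\le1$, each of them has $|\psi_i^t-\hat\psi_i^t|\ge c\kappa$. Inequality (5) completes the proof. ∎

**Proof of Corollary 1.** For a wrong candidate, put

$$V=\sum_{t\in I}\|\psi^t-\hat\psi^t\|^2,\qquad Y=\sum_{t\in I}\langle y^t-\psi^t,\hat\psi^t-\psi^t\rangle.$$

Its score minus the true score is $V-2Y$. Applying Hoeffding's lemma round by round gives $\mathbb Ee^{Y/2-V/8}\le1$. Hence $\Pr(Y\ge V/2,\ V\ge16d)\le e^{-2d}$. On stable runs outside the exceptional event of Theorem 1, every wrong candidate has $V\ge16d$. A union bound over $2^d$ candidates finishes the proof. ∎

## B Proof of Proposition 1

We use exponential drift in the manner of [15]. It rests on the following consequence of Taylor's formula. If $\mathbb EZ\le-c$ and $\mathbb Ee^{|Z|/C}\le2$, then $\mathbb Ee^{\theta Z}\le\varrho$ for some $\theta>0$ and $\varrho<1$ depending only on $c,C$. Below, $\mathbb E_t$ conditions on the state at the start of round $t$.

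In case (a), take $r=1$. Put $\nu=\kappa$ for Sign-Flipping in case (b), and $\nu=0$ otherwise. For coordinate $i$, let $v_i\in\mathbb R^r$ have entries $(x_{k,i}-x_{0,i})/(\alpha\lambda)$. Define $Q=(I_r+\nu\mathbf 1\mathbf 1^\top)^{-1}$ and $V_i=(v_i^\top Qv_i)^{1/2}$. Then

$$V_i\le\|v_i\|_1\le(r+1)V_i,\qquad\|Qv_i\|_1\le2\|v_i\|_1,\qquad|\mathbf 1^\top Qv_i|\le\|v_i\|_1.$$

Let $\tau$ be the first time at which $\sum_iV_i>C_2d$, where $C_2$ is chosen below.

*Step 1: consensus.* Write the master node's move as $\alpha\lambda(\nu\sum_ks_k+\beta+\xi)$. In case (a), take $\xi=0$. In case (b), take

$$\xi=\sum_k(y_k-\psi_k),\qquad\beta=-\nabla f_0(x_0)/\lambda+\sum_k(\psi_k-\nu s_k).$$

The last sum vanishes for Sign-Flipping. For Sign-Gaussian and $t<\tau$, its Euclidean norm is at most $\kappa(r+1)C_2d$. We choose the constant $c$ in the proposition to make this at most $1/(4\lambda)$. In all cases $\|\beta\|_\infty\le1/2$ before $\tau$.

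The increment of $v_i$ is

$$e=-Q^{-1}\operatorname{sign}(v_i)-(\beta_i+\xi_i)\mathbf 1-g/\lambda,\qquad|g_k|\le|a_{k,i}|.$$

Thus $\|e\|\le C(1+\sum_k|a_{k,i}|)$. By concavity of the square root, for $V_i>0$ the increment of $V_i$ is at most

$$\frac1{V_i}\Big(-\frac12\|v_i\|_1-\xi_i\mathbf 1^\top Qv_i+\frac1\lambda\sum_k|(Qv_i)_k|\,|a_{k,i}|+C\big(1+\sum_k|a_{k,i}|\big)^2\Big).$$

Since $\mathbb E|a_{k,i}|\le0.8$ and $\lambda\ge4$, this has mean at most $-1/10+C/V_i$. When $V_i$ exceeds a constant, the fact above applies. Otherwise, including in round zero, we bound the new value by $C(1+\sum_k|a_{k,i}|)$. These upper bounds are conditionally independent across $i$. So, for $t<\tau$ and every set $J$ of coordinates,

$$\mathbb E_t\prod_{i\in J}e^{\theta V_i^{t+1}}\le\prod_{i\in J}\big(\varrho e^{\theta V_i^t}+C_3\big),$$

where $\theta,\varrho$ and $C_3\ge1$ do not depend on $C_2$.

Let $C_4=C_3/(1-\varrho)$. Expanding the product and inducting on $t$ gives $\mathbb E[\mathbf 1_{t\le\tau}\prod_{i\in J}e^{\theta V_i^t}]\le C_4^{|J|}$ for all $J$. With $C_2=(1+\ln C_4)/\theta$, Markov's inequality yields $\Pr(\tau=t)\le e^{-d}$.

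Before $\tau$, we have $\|x_k-x_0\|\le\|x_k-x_0\|_1\le C\alpha\lambda d\le C$. A union bound over $t$ proves case (a). In case (b), the master node moves by at most $(r+1)\alpha\lambda$ per coordinate, so only the norm of the model remains.

*Step 2: boundedness.* Let $m=x_0+\nu\sum_kx_k$. Its increment is $-\alpha\Gamma$, where

$$\Gamma=-\lambda\beta-\lambda\xi+\nu\sum_k\nabla f(x_k,\zeta_k).$$

Before $\tau$, we can write $m=(1+\nu r)x_k+e_k$ with $\|e_k\|\le C$, for each $k\in\mathcal R\cup\{0\}$. We also have $\langle\nabla f_0(x),x\rangle\ge\|x\|-1$ and $\langle\nabla f(x,\zeta),x\rangle\ge-1$. Therefore

$$\langle\Gamma,m\rangle\ge\tfrac34\|m\|-C-\sum_k|\langle a_k,e_k\rangle|-\lambda\langle\xi,m\rangle,\qquad\alpha\|\Gamma\|^2\le C\Big(1+\sum_k\frac{\|a_k\|^2}d\Big).$$

The increment of $U=\|m\|/\alpha$ is at most $(-\langle\Gamma,m\rangle+\alpha\|\Gamma\|^2/2)/\|m\|$. When $\|m\|$ exceeds a constant, this is bounded by a variable with mean at most $-1/2$ and uniformly subexponential tails. Otherwise the new value of $U$ is at most $Cd+\|\Gamma\|$. Hence, with new constants,

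$$\mathbb E_te^{\theta U^{t+1}}\le\varrho e^{\theta U^t}+e^{Cd}\qquad\text{for }t<\tau.$$

Iterating and applying Markov's inequality gives $\Pr(t\le\tau,\ \|m^t\|>C)\le e^{-d}$ for a large constant $C$. A union bound over $t\le e^{d/8}$ proves case (b). ∎

## C Proof of Theorem 2

Define $u^t,z^t,D^t$ as in Appendix A. Let $\omega(v)=v-\lfloor v\rfloor-1/2$, applied entrywise. On $[-1,1)$ we have $v-\operatorname{sign}(v)/2=\omega(v)$. Since $\|\nabla f\|_\infty<\lambda$, both runs stay in $(-1,1)^d$ for small $\alpha$. For $t\ge1$, both satisfy

$$u^{t+1}=\omega(u^t)-\xi^t+O(\alpha),\qquad\xi^t=\nabla f(0,\zeta^t)/(2\lambda).\tag{11}$$

Their difference satisfies

$$z^{t+1}=z^t-D^t-\alpha\nabla^2f(0,\zeta^t)z^t+O(\alpha^2).\tag{12}$$

The error terms are bounded deterministically.

*Step 1: the difference averages out.* Fix a coordinate $i$, and let $\pi$ be the density of $1/2+\xi_i^t$ modulo one. It is bounded. Let $P$ denote convolution with $\pi$ on the circle. For $j\ge1$, the function $P^j\omega$ has mean zero and derivative $1-\pi^{*j}$.

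The nonconstant Fourier coefficients of $\pi$ have modulus at most some $\varrho<1$. Hence $\|1-\pi^{*j}\|_\infty\le\varrho^{j-2}\|\pi\|_2^2$ for $j\ge2$. It follows that $\phi=\sum_{j\ge0}P^j\omega$ is the sum of $\omega$ and a periodic Lipschitz function, and that $\phi-P\phi=\omega$.

The error term in (11) changes $\phi$ by $O(\alpha)$, unless the unperturbed point is within $O(\alpha)$ of an integer. That event has conditional probability $O(\alpha)$. Thus

$$\mathbb E_t\,\phi(u_i^{t+1})=\phi(u_i^t)-\omega(u_i^t)+O(\alpha).$$

So $\omega(u_i^t)$ is the sum of a telescoping term, a bounded martingale difference and $O(\alpha)$. The same holds for the replay. By (11), $z^{t+1}=\omega(u^t)-\omega(\hat u^t)+O(\alpha)$. Doob's inequality gives, for $t_1\ge1$ and $1\le m\le\alpha^{-2}$,

$$\mathbb E\max_{n\le m}\Big\|\sum_{t=t_1}^{t_1+n-1}z^t\Big\|\le C(1+\sqrt m+\alpha m)\le C\sqrt m.\tag{13}$$

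*Step 2: the offset persists.* The vector $z^1$ is nonzero with entries in $(-1,1)$. Choose $i$ and $\eta>0$ with $\operatorname{dist}(z_i^1,\mathbb Z)=2\eta$.

Sum (12) modulo $\mathbb Z^d$, and split the Hessian into its mean and a centered part. The first sum is controlled by (13), and the second is a martingale with bounded increments. For $T\le\alpha^{-2}$,

$$\mathbb E\max_{1\le t\le T}\operatorname{dist}(z^t-z^1,\mathbb Z^d)\le C\alpha\sqrt T.$$

For small $c$, with probability at least $1-p/2$, we therefore have $|z_i^t|\ge\eta$ for all $1\le t\le c/\alpha^2$.

*Step 3: disagreements.* Divide $I$ into blocks of constant length $m$, discarding the remainder. On the event of Step 2, suppose a block has no disagreement in coordinate $i$. By (12), $z_i^t$ moves by $O(\alpha)<\eta$ per round, so it keeps its sign. Its sum over the block then has magnitude at least $m\eta$.

By (13), a block has so large a sum with probability at most $C/(\eta\sqrt m)$, which is at most $p/4$ for large $m$. By Markov's inequality, with probability at least $1-p/2$, at most half of the blocks do. Hence $\sum_{t\in I}N_t\ge c|I|$.

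For Sign-Flipping, the leakage bound now follows from (5). For Sign-Gaussian, it follows from (5), $|z_i^t|\ge\eta$ and $|u_i^t|,|\hat u_i^t|<1$. ∎

## D Proof of Theorem 3

The upload is a function of a Gaussian vector with mean $x^t-x_0^t$. Given the messages so far, its Rényi divergence of order $q\ge1$ between the two runs is at most $q\|x^t-\hat x^t\|^2/(2\sigma^2)$.

(i) Fix the transcript. The two local models coincide until the replaced record is used, and then differ by at most $2\alpha M$. In every later round, $\lambda y^t$ cancels and the gradient step is a $(1-\alpha\mu)$-contraction. These distance bounds hold for every transcript, and their squares sum to at most $4\alpha M^2/\mu$. Adaptive composition of Rényi divergences [14] gives the claim.

(ii) Now (6) holds without $D^t$, and (8) holds without $N_t$. The proof of (G1) uses only $\|x^t\|\le R$. Define good rounds using only this condition and (G1), and exclude the first two events in the proof of Theorem 1.

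Then $\|z^t\|$ is nonincreasing for $t\ge1$ and is at most $\sqrt d\le1/\alpha$. Each good round multiplies $\|z^t\|^2$ by at most $1-c_1^2\alpha$. Therefore $\mathcal L_t\le2\kappa^2\|z^t\|^2\le C\kappa^2d\,e^{-ct/d}$. ∎

In the comparison following Theorem 3, $x_0^t\equiv0$ and $\sigma=\alpha_0\lambda$ is constant. We have $\langle\psi(x),x\rangle\ge\|x\|/2$ whenever $\|x\|\ge\sigma$. Step 2 of Appendix B, applied with $m=x^t$ and $\Gamma=\nabla f(x^t,\zeta^t)+\lambda y^t$, then gives $\|x^t\|\le R$ up to round $e^{d/8}$ with probability at least $1-e^{-d/2}$.

## E Proof of Theorem 4

Write the update as $X^{t+1}=(1-\alpha\mu)X^t-\alpha(\Gamma^t+\beta^t)$, where $\beta^t$ collects the Byzantine uploads and $\|\beta^t\|\le\lambda b\sqrt d$. Optimality gives $\mu X^*+\Gamma^*=0$, where $\Gamma^*$ is a subgradient at $X^*$ of (1) minus $\frac\mu2\|X\|^2$. Both $\|\Gamma^t+\beta^t\|$ and $\|\Gamma^*\|$ are at most $G$.

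For scalars $v,v^*$ and $s^*\in\partial|v^*|$,

$$(\psi(v)-s^*)(v-v^*)\ge\psi(v)v-|v|=-2|v|\Phi(-|v|/\sigma)\ge-\sigma.$$

Apply this to the $rd$ penalty terms, and use convexity for the remaining terms. With $e^t=X^t-X^*$, we obtain $\mathbb E_t\langle\Gamma^t-\Gamma^*,e^t\rangle\ge-\lambda rd\sigma$.

Now square the identity $e^{t+1}=(1-\alpha\mu)e^t-\alpha(\Gamma^t-\Gamma^*+\beta^t)$, and use $2\|e^t\|\|\beta^t\|\le\mu\|e^t\|^2+\|\beta^t\|^2/\mu$. This gives

$$\mathbb E_t\|e^{t+1}\|^2\le(1-\alpha\mu)\|e^t\|^2+4\alpha^2G^2+2\alpha\lambda rd\sigma+\frac{\alpha\lambda^2b^2d}\mu.$$

Iterating from $X^0=0$ proves the theorem. ∎
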